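# Limits of Bayesian Model Selection in Poisson PARAFAC: A Sharp Threshold for Tensors with One Long Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic thermodynamic integration selects the rank of a Poisson PARAFAC model by estimating its marginal likelihood. We determine what this approach achieves once the estimation error is removed. We consider growing $I\times J\times K$ count tensors of fixed rank, with order $M\to\infty$ counts per slice and $(J+K)\log M/(2I)\to\delta\in(0,\infty)$. The long factor has i.i.d. rows with a regular distribution, the short factors are well conditioned and of comparable lengths, the prior has the scale of the data, and the candidate ranks are bounded. We compute the log-marginal likelihood of every sufficient rank up to $o(I)$. Under exponential priors, the selected rank is consistent for all such data if and only if $\delta\ge\log(4/e)$. We also find the exact worst-case factor by which the rank is overestimated, which is within one of $1/(2\delta)$. Finally, among priors on the long factor with bounded, continuous and positive densities, the one-sided stable laws are the only ones that are consistent for all such data and all $\delta$.

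**Index Terms**—PARAFAC, marginal likelihood, rank selection, inconsistency, stable distributions.

## I. INTRODUCTION

PARAFAC is a standard model for multi-way data in signal processing and data mining. It represents a tensor $\mathbf X\in\mathbb R^{I\times J\times K}$ through three factor matrices with $R$ columns each:

$$x_{ijk}\approx\sum_{s=1}^R a_{is}b_{js}c_{ks}.\tag{1}$$

The rank $R$ is rarely known in advance. Nguyen, Şimşekli, Richard and Cemgil [1] choose it by maximizing the marginal likelihood, which they estimate with a parallel and preconditioned form of stochastic thermodynamic integration (STI) [2]. They bound the bias of their estimator and apply it to a Poisson model with exponential priors. Better samplers and finer temperature ladders can at best deliver the exact marginal likelihood, so it is natural to ask which rank that quantity selects.

The available theory mostly supports the criterion. Singular learning theory [3] bounds the penalty on surplus components in Gaussian PARAFAC [4] and in non-negative matrix factorization [5]. In Gamma-Poisson matrix models, integrating out one factor is known to prune surplus columns [6], [7]. Two gaps remain. Firstly, the asymptotic results fix the dimensions of the array, so the prior of a long factor does not accumulate any weight. Secondly, for overfitted ranks they bound the penalty from one side, which does not identify the selected rank. Warnings come from other models: growing dimension can defeat the usual approximations to Bayes factors [8] and inflate factor loadings [9], and a misspecified kernel makes a mixture model add components [10].

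Here we prove matching upper and lower bounds for the marginal likelihood of Poisson PARAFAC when one mode is longer than the other two by a logarithmic factor, under assumptions A1–A4 below. The likelihood is correctly specified and the true decomposition is unique. Even so, the model can gain by *duplicating* a component, because a sum of several prior variables may fit the entries of the long factor better than one does.

We evaluate this gain and its cost (Theorem 1), derive the exact worst case for the exponential priors of [1] (Theorem 2), and characterize the priors that are immune (Theorem 3). To our knowledge, no sharp consistency threshold of this kind was known for PARAFAC. All proofs are in the supplementary document that follows the references.

## II. PRELIMINARIES

### A. Probabilistic formulation

Let $\mathcal E$ and $\mathcal{PO}$ denote the exponential and Poisson distributions. The model of rank $R$ has independent factor entries and conditionally independent observations:

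$$a_{is}\sim f,\qquad b_{js},c_{ks}\sim\mathcal E(1),\qquad x_{ijk}\sim\mathcal{PO}\Big(\frac{\tau M}{JK}\sum_{s=1}^R a_{is}b_{js}c_{ks}\Big).\tag{2}$$

Here $M$ is the scale of the number of counts in a slice $\mathbf X_i=(x_{ijk})_{j,k}$. The multiplier $\tau>0$ has an independent hyperprior $\Pi$, which may be a point mass. The model of [1, Eq. (11)], with rates $\lambda_a,\lambda_b,\lambda_c$, is the case $f=\mathcal E(1)$ and $\tau=JK/(M\lambda_a\lambda_b\lambda_c)$. A non-degenerate $\Pi$ allows the rates to be learned.

We write $p(\mathbf X|R)$ for the marginal likelihood. For $w\in[0,\infty)^m$, let $\nu_w$ be the law of $\sum_s w_s\xi_s$, where the $\xi_s$ are i.i.d. with density $f$.

### B. Data and assumptions

The data have a fixed rank $R_0$. Given i.i.d. vectors $\alpha_i\sim\mu$ in $(0,\infty)^{R_0}$, the entries are independent with

$$x_{ijk}\sim\mathcal{PO}\Big(M\sum_{r=1}^{R_0}\alpha_{ir}u_{jr}v_{kr}\Big),\tag{3}$$

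where $u_r\in\mathbb R^J$ and $v_r\in\mathbb R^K$ are deterministic probability vectors. Let $Q$ be the resulting law of $\mathbf X$, and $q$ its mass function. With $\mu_r$ the marginals of $\mu$, define

$$D_0=\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_r\mu_r\Big),\qquad D_r(m)=\min_{w\in[0,\infty)^m}\mathrm{KL}(\mu_r\|\nu_w).\tag{4}$$

The minimum is attained, since the divergence is lower semicontinuous in $w$ and tends to infinity with $\max_s w_s$.

Limits are taken as $I\to\infty$. The laws $\mu$ and $f$ and a constant $\kappa\in(0,1]$ stay fixed.

**A1 (shape).** We have $J\ge K\to\infty$, $M\to\infty$, and
$$\frac{J\log M}{2I}\to\beta,\qquad\frac{K\log M}{2I}\to\gamma,\qquad 0<\gamma\le\beta<\infty .$$
We put $\delta=\beta+\gamma$.

**A2 (short factors).** For all $y\in\mathbb R^{R_0}$, $\|\sum_r y_ru_r\|_1\ge\kappa\|y\|_1$. For all $r$, $\prod_j(Ju_{jr})\ge\kappa^J$. The same conditions hold for the $v_r$, with $K$ in place of $J$.

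**A3 (long factor).** Each $\mu_r$ has a bounded density and a finite mean. The numbers $D_0$ and $D_r(1)$ are finite.

**A4 (prior).** The density $f$ lives on $(0,\infty)$, where it is bounded, continuous and positive. Moreover, $\Pi([\kappa,1/\kappa])=e^{-o(I)}$.

Both dense tensors ($M\asymp JK$) and sparse ones ($M\ll JK$) are allowed. For exponential $f$, the finiteness of $D_r(1)$ follows from the rest of A3.

## III. ASYMPTOTICS OF THE MARGINAL LIKELIHOOD

For $R\ge R_0$, define

$$F(R)=\min\Big\{\sum_{r=1}^{R_0}\big[D_r(m_r)+\delta m_r\big]+\gamma\Big(R-\sum_r m_r\Big)\Big\},\tag{5}$$

where the minimum is over integers $m_r\ge1$ with $\sum_r m_r\le R$.

**Theorem 1.** *Assume A1–A4 and fix $R$. Then, in $Q$-probability,*

$$\frac1I\log\frac{p(\mathbf X|R)}{q(\mathbf X)}\longrightarrow\begin{cases}-D_0-F(R),&R\ge R_0,\\-\infty,&R<R_0.\end{cases}\tag{6}$$

Formula (5) reflects two possible uses of a component. It can be switched off by shrinking its shortest factor to order $M^{-1/2}$, at cost $\gamma$. It can also be aligned with a true component in both short modes, at cost $\delta$. When $m_r$ components are aligned with the $r$th true one, their long factors add up, and $D_r(m_r)$ is the remaining mismatch with $\mu_r$.

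Now fix a largest candidate rank $\bar R\ge R_0$. Let $\hat{\mathcal L}_R$ be any estimates with $\hat{\mathcal L}_R-\log p(\mathbf X|R)=o_P(I)$, and let $\hat R$ maximize them over $1\le R\le\bar R$. The exact marginal likelihood is one such choice. We write w.h.p. for "with probability tending to one".

**Corollary 1.** *Under A1–A4, w.h.p. $\hat R=\sum_r m_r$ for some minimizer $(m_r)$ of*

$$\sum_r\big[D_r(m_r)+\delta m_r\big]\quad\text{subject to}\quad m_r\ge1,\quad\sum_r m_r\le\bar R.\tag{7}$$

Indeed, by Theorem 1, $\hat R$ minimizes $F$ w.h.p. Since $\gamma>0$, the last term of (5) vanishes at a minimizing rank.

When (7) determines a unique rank, reducing the error of STI beyond $o_P(I)$ therefore has no asymptotic effect on the choice. Neither has the hyperprior on the rates, as long as it satisfies A4.

## IV. THE WORST CASE UNDER EXPONENTIAL PRIORS

By (7), a further copy of a component is accepted when it lowers $D_r$ by more than $\delta$. For exponential priors, the largest possible decrease is given by

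$$d_m=(m+1)\log\Big(1+\frac1m\Big)-1,\qquad m\ge1.\tag{8}$$

In particular, $d_1=\log(4/e)\approx0.386$.

**Proposition 1.** *Let $f=\mathcal E(1)$, and let $\mu_r$ have a bounded density and a finite mean. Then*
$$D_r(m)-D_r(m+1)<d_m\qquad\text{for all }m\ge1.$$
*If $\mu_r$ is uniform on $[1-\eta,1+\eta]$, the left side tends to $d_m$ as $\eta\to0$.*

The extremal fits are Erlang laws, as in the theorem of Aldous and Shepp on the least variable phase-type distribution [11]. Proposition 1, however, compares two optimal fits to an *arbitrary* target, and their weights need not be equal.

**Theorem 2.** *Let $f=\mathcal E(1)$, assume A1, A2 and A4, and put $m_\delta=\min\{m\ge1:d_m\le\delta\}$.*

*(a) For every $\mu$ satisfying A3, w.h.p. $R_0\le\hat R\le m_\delta R_0$.*

*(b) There is $\eta\in(0,1)$, depending only on $\delta$, such that for $\mu$ uniform on $[1-\eta,1+\eta]^{R_0}$, w.h.p. $\hat R=\min\{m_\delta R_0,\bar R\}$.*

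*In particular, if $\bar R>R_0$, then $\hat R$ is consistent for every $\mu$ satisfying A3 if and only if $\delta\ge\log(4/e)$. Moreover, $|m_\delta-1/(2\delta)|<1$.*

For large enough $\bar R$, the worst-case ratio of the selected rank to the true rank is thus within one of the limit of $I/((J+K)\log M)$.

## V. RESTORING CONSISTENCY WITH STABLE PRIORS

The failure in Theorem 2 comes from the prior on the long factor. The next result identifies all the replacements that remove it.

**Theorem 3.** *Fix a density $f$ as in A4. The following are equivalent.*

*(a) For all $\bar R\ge R_0\ge1$ and every sequence of problems satisfying A1–A4 with this $f$, w.h.p. $\hat R=R_0$.*

*(b) The density $f$ is one-sided stable: its Laplace transform is $\exp(-cz^p)$ for some $c>0$ and $0<p<1$.*

These stable laws have infinite mean. Hence every density in A4 with a finite mean fails for some data. This includes half-normal and log-normal priors, and gamma priors of any fixed shape at least one.

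A stable density of index $p$ satisfies $-\log f(x)=O(x^{-p/(1-p)})$ at zero and $-\log f(x)=O(\log x)$ at infinity [12]. For $p<1/2$, the finiteness of $D_r(1)$ therefore follows from the rest of A3. Such a prior is consistent on all the data covered by Theorem 2.

## VI. EXAMPLES

### A. A dense rank-one tensor

Take $J=K=n$, $M=n^2$ and $I=\lceil cn\log n\rceil$, so that $\delta=2/c$. Use the model of [1] with any fixed rates. The worst-case factor $m_\delta$ increases from 1 to 2, 3, 4 and 5 as $c$ passes approximately $5.18$, $9.24$, $13.27$ and $17.28$.

For an explicit failure, let $c=6$ and $x_{ijk}\sim\mathcal{PO}(\alpha_i)$, with $\alpha_i$ uniform on $[1/2,3/2]$. The best exponential fit is $e^{-x}$. Comparing it with $4xe^{-2x}$ gives

$$D_1(1)-D_1(2)\ge\log\frac4e+\int_{1/2}^{3/2}\log x\,dx>0.341>\frac13=\delta .$$

Since $m_\delta=2$, the exact marginal likelihood selects rank two w.h.p., for every $\bar R\ge2$.

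### B. Factors drawn from the prior

If the prior and all the $\mu_r$ are exponential, then $D_r(m)=0$ for every $m$. Corollary 1 then gives consistency for every $\delta$. In this regime, tests on factors drawn from the prior, which is the protocol of the synthetic PARAFAC experiments in [1], cannot reveal the failure.

## VII. CONCLUSION

Under A1–A4, the exact marginal likelihood of the Poisson-exponential PARAFAC model can overestimate the rank by the factor $m_\delta$, and by no more. More accurate integration does not remove this error, whereas a stable prior on the long factor does. The results are asymptotic and concern bounded ranks. They do not cover tensors with two equally long leading modes, such as the Facebook tensor in [1].

## SUPPLEMENTARY DOCUMENT

The proof of Theorem 1 combines tests with prior mass estimates, following the method of Schwartz [13]. The competition between vanishing and merging components is familiar from overfitted mixtures [14]. We use the chain rule and data processing for KL, and the Donsker–Varadhan formula [15]:

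$$\mathrm{KL}(\mu\|\nu)=\sup_{g\text{ bounded, continuous}}\Big\{\int g\,d\mu-\log\int e^g\,d\nu\Big\}.$$

In particular, the chain rule gives

$$\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_r\nu_r\Big)=D_0+\sum_r\mathrm{KL}(\mu_r\|\nu_r).\tag{9}$$

Throughout, $\ell=\log M$. Assumption A1 implies $J+K=o(I)$.

### A. Proof of Theorem 1: upper bound

For the columns $b_s,c_s$ in (2), put

$$\bar b_s=\frac{b_s}{\|b_s\|_1},\qquad\bar c_s=\frac{c_s}{\|c_s\|_1},\qquad w_s=\frac{\tau\|b_s\|_1\|c_s\|_1}{JK}.$$

Under the prior $\pi$, the vectors $\bar b_s,\bar c_s$ are uniform on their simplices, mutually independent, and independent of $w$. Write $\vartheta=(w_s,\bar b_s,\bar c_s)_{s\le R}$.

Given $\vartheta$, the slices are i.i.d. Their law $p_\vartheta$ is obtained by drawing $a\sim f^{\otimes R}$ and then Poisson counts with intensity $M\sum_sw_sa_s\bar b_s\bar c_s^\top$. Put $P_\vartheta=p_\vartheta^{\otimes I}$. We call a non-negative sequence *negligible* if its logarithm divided by $I$ tends to $-\infty$.

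**Step 1: a typical set.** Call $(\phi,\psi)\in[-1,1]^J\times[-1,1]^K$ a *null pair* if $(\phi^\top u_r)(\psi^\top v_r)=0$ for every $r$.

By A2 and the Hahn–Banach theorem, there are vectors $\phi_r,\psi_r$ of sup norm at most $1/\kappa$ with
$$\phi_r^\top u_{r'}=\psi_r^\top v_{r'}=\mathbb 1\{r=r'\}.$$
Define the statistic $T(\mathbf X_i)=(\phi_r^\top\mathbf X_i\psi_r/M)_{r\le R_0}$. Let $G$ be the set of tensors such that:

1. $\sum_{i,j,k}x_{ijk}\le CIM$;
2. $\sum_i|\phi^\top\mathbf X_i\psi|\le CI\sqrt M$ for every null pair;
3. the empirical law of the $T(\mathbf X_i)$ is within Prokhorov distance $\zeta_I$ of $\mu$.

We claim that $Q(G)\to1$ for some constant $C$ and some sequence $\zeta_I\to0$.

Let $\Lambda_{ijk}$ be the intensities in (3). By the law of large numbers, their sum is w.h.p. at most $C_1IM$, for a constant $C_1$. Condition on such $\alpha$ and take $C=C_1+2$. Condition 1 holds w.h.p. by Chebyshev's inequality.

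For sign vectors $\chi,\phi,\psi$, put $S=\sum\chi_i\phi_j\psi_k(x_{ijk}-\Lambda_{ijk})$. Since $e^t-1-t\le t^2$ for $|t|\le1$, we have $\mathbb Ee^{S/\sqrt M}\le e^{C_1I}$. Hence $S>CI\sqrt M$ has probability at most $e^{-2I}$. A union bound covers all $2^{I+J+K}$ choices of signs, and multilinearity extends the bound to $\phi,\psi$ in the cubes. Null pairs annihilate every slice of $\Lambda$, so condition 2 follows.

Finally, given $\alpha_i$, the vector $T(\mathbf X_i)$ has mean $\alpha_i$ and coordinate variances at most $\kappa^{-4}\|\alpha_i\|_1/M$. Unconditionally, these vectors are therefore i.i.d. with a law that converges weakly to $\mu$. This gives condition 3 when $\zeta_I\to0$ slowly enough.

**Step 2: irregular parameters.** Put $\varepsilon=\ell^2/\sqrt M$. Call $\vartheta$ *regular* if $\max_sw_s\le\ell$ and

$$w_s\,|\phi^\top\bar b_s|\,|\psi^\top\bar c_s|\le\varepsilon\quad\text{for all }s\text{ and all null pairs}.\tag{10}$$

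Suppose that every tensor in $G$ has at least $I/2$ slices in a set $E$. Then $P_\vartheta(G)\le2^Ip_\vartheta(E)^{I/2}$, which is negligible if $p_\vartheta(E)\to0$. We apply this to two kinds of parameter sequences.

*(i) Suppose $\max_sw_s\to\infty$.* Let $E$ consist of the slices with total count at most $2CM$. Given $a$, the total is Poisson with mean $M\sum_sw_sa_s$, and $\sum_sw_sa_s\to\infty$ in probability. Thus $p_\vartheta(E)\to0$.

*(ii) Suppose $\max_sw_s\le\ell$, but (10) fails for some $s$ and $(\phi,\psi)$.* Put $Y=\phi^\top\mathbf X_1\psi$ and $E=\{|Y|\le2C\sqrt M\}$.

The mean $\mathbb E[Y|a]$ is affine in $a_s$, with slope exceeding $\ell^2\sqrt M$ in absolute value. Hence $|\mathbb E[Y|a]|\le2\ell\sqrt M$ has probability at most $4\|f\|_\infty/\ell$. Also, $\|a\|_1\le\sqrt\ell$ w.h.p., and then $\mathrm{Var}(Y|a)\le M\ell^{3/2}$. Chebyshev's inequality gives $|Y|>\ell\sqrt M$ w.h.p., so $p_\vartheta(E)\to0$.

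It follows that the supremum of $P_\vartheta(G)$ over irregular $\vartheta$ is negligible.

**Step 3: prior mass of the regular parameters.** Call component $s$ *active* if $w_s\ge1/\ell$. Let $\Theta_n$ be the set of regular parameters with exactly $n$ active components. We show that, for $n\ge1$,

$$\pi(\Theta_n)\le\exp\{-I(\beta n+\gamma R)+o(I)\}.\tag{11}$$

Let $U$ and $V$ be the spans of the $u_r$ and of the $v_r$. Take $\psi=\mathbf 1$ and $\phi\perp U$ in (10), and then make the symmetric choice. By $\ell_1$–$\ell_\infty$ duality,

$$\mathrm{dist}_1(\bar b_s,U)\le\varepsilon/w_s,\qquad\mathrm{dist}_1(\bar c_s,V)\le\varepsilon/w_s.\tag{12}$$

An $\ell_1$ ball of radius $t$ contains $\bar b_s$ with probability at most $(2t)^{J-1}$, as one sees by projecting on $J-1$ coordinates. For $t\le1$, the ball of radius 2 in $U$ has a $t$-net of size at most $(5/t)^{R_0}$. With $J'=J-R_0-1$, this gives

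$$\pi\big(\mathrm{dist}_1(\bar b_s,U)\le t\big)\le(5/t)^{R_0}(4t)^{J-1}\le C_2^Jt^{J'}$$

for a constant $C_2\ge1$. The final bound is trivially valid for $t>1$. The same estimate holds for $\bar c_s$, with $K'=K-R_0-1$.

Fix the set of active components and one member $s_0$, and condition on $w$. For active $s$, use both constraints in (12), with $\varepsilon/w_s\le\varepsilon\ell$. For inactive $s$, use only the second, with $\varepsilon/w_s\le\varepsilon\ell\,w_{s_0}/w_s$. This part of $\Theta_n$ has prior mass at most

$$e^{O(J)}(\varepsilon\ell)^{nJ'+RK'}\;\mathbb E\prod_{s\text{ inactive}}(w_{s_0}/w_s)^{K'}.$$

The multiplier $\tau$ cancels in the ratios. What remains is a product of moments of independent variables $Z/N$, where $Z\sim\mathrm{Gamma}(N,1)$ and $N\in\{J,K\}$. For integers $-(N-1)\le t\le RN$,

$$\mathbb E(Z/N)^t=\frac{\Gamma(N+t)}{\Gamma(N)N^t}\le\max\{e^N,(1+R)^{RN}\}.$$

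The expectation is therefore $e^{O(J)}$. Since $\log(\varepsilon\ell)=-(\frac12+o(1))\log M$, summing over the active sets proves (11).

**Step 4: probability of the typical set.** We show that

$$\limsup\frac1I\log\sup_{\vartheta\in\Theta_n}P_\vartheta(G)\le-D_0-\min_{m_r\ge1,\ \sum m_r=n}\ \sum_rD_r(m_r),\tag{13}$$

where an empty minimum is $+\infty$.

Take any sequence $\vartheta\in\Theta_n$. Define the bounded vectors $y_s=(\phi_r^\top\bar b_s)_r$ and $z_s=(\psi_r^\top\bar c_s)_r$. After passing to a subsequence, the active set is constant, $y_s$ and $z_s$ converge, and $w_s\to w_s^*\in[0,\infty]$. By Step 2(i), we may assume that all $w_s^*$ are finite. Inactive components have $w_s^*=0$.

After division by a constant, the pairs
$$\Big(\mathbf 1-\sum_r\phi_r,\ \mathbf 1\Big),\qquad\Big(\mathbf 1,\ \mathbf 1-\sum_r\psi_r\Big),\qquad(\phi_r,\psi_{r'})\ \ (r\ne r')$$
are null. For active $s$, (10) and $\varepsilon\ell\to0$ show that the limits of $y_s$ and $z_s$ satisfy
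$$\sum_ry_{sr}=\sum_rz_{sr}=1,\qquad y_{sr}z_{sr'}=0\ \ (r\neq r').$$
Both limits must then be the same standard basis vector. Call its index $r(s)$, and let $m_r$ count the active $s$ with $r(s)=r$.

Under $p_\vartheta$ and given $a$, the $r$th coordinate of $T$ has mean $\sum_sw_sa_sy_{sr}z_{sr}$ and variance $O(\|a\|_1/M)$. So the law of $T$ converges weakly to $\nu=\bigotimes_r\nu_r$, where $\nu_r$ is the law of $\sum_{s:r(s)=r}w_s^*a_s$.

For bounded continuous $g$, condition 3 and Markov's inequality give

$$\frac1I\log P_\vartheta(G)\le-\int g\,d\mu+\log\int e^g\,d\nu+o(1).$$

Optimizing over $g$ bounds the upper limit by $-\mathrm{KL}(\mu\|\nu)$. If some $m_r=0$, then $\nu_r$ is a point mass and this divergence is infinite. Otherwise, (9) proves (13).

**Step 5: conclusion.** Let $P_R=\int P_\vartheta\,d\pi$, and put $c_R=-D_0-F(R)$, with $c_R=-\infty$ for $R<R_0$. Note that $\beta n+\gamma R=\delta n+\gamma(R-n)$. Steps 2–4 therefore give $\limsup I^{-1}\log P_R(G)\le c_R$.

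Let $Z_I$ be the left side of (6). For every real $t>c_R$,

$$Q(Z_I>t)\le Q(G^c)+e^{-It}P_R(G)\to0.\tag{14}$$

This proves the upper bound, and the whole theorem when $R<R_0$.

### B. Proof of Theorem 1: lower bound

Let $R\ge R_0$. Take a minimizer $(m_r)$ in (5), together with optimal weights in (4). These weights are positive. Indeed, they cannot all vanish for a given $r$, and deleting a zero weight would lower (5) by $\beta$.

Put $n=\sum_rm_r$. Label the weights $w_1^*,\dots,w_n^*$, with $w_s^*$ belonging to the true component $r(s)$. Define $\alpha_r(a)=\sum_{s:r(s)=r}w_s^*a_s$, and let $\nu$ be the prior law of $\alpha(a)$. By (9), $\mathrm{KL}(\mu\|\nu)=D_0+\sum_rD_r(m_r)$.

Put $\sigma=M^{-1/2}\ell^{-2}$. Let $\Omega$ be the event that $\tau\in[\kappa,1/\kappa]$ and, for all $j,k$,

$$\frac{b_{js}}{Ju_{j\,r(s)}},\ \frac{\tau c_{ks}}{Kw_s^*v_{k\,r(s)}}\in[1,1+\sigma]\quad(s\le n),$$

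$$\frac{b_{js}}{Ju_{j1}},\ \frac{\tau c_{ks}}{K\sigma v_{k1}}\in[1,2]\quad(s>n).$$

An $\mathcal E(1)$ variable lies in $[x,x']$ with probability at least $(x'-x)e^{-x'}$. The product conditions in A2, together with A4, thus give

$$\pi(\Omega)\ge e^{-o(I)}\sigma^{nJ+RK}=\exp\{-I(\beta n+\gamma R)-o(I)\}.\tag{15}$$

Let $q_1$ be the true law of one slice. To bound $\mathrm{KL}(q_1\|p_\vartheta)$ on $\Omega$, give $a$ the law $P'$ whose density with respect to $f^{\otimes R}$ is

$$\frac{d\mu}{d\nu}(\alpha(a))\prod_{s>n}\frac{\mathbb 1\{a_s\le\ell\}}{\int_0^\ell f}.$$

Under $P'$ we have $\alpha(a)\sim\mu$, and $\mathrm{KL}(P'\|f^{\otimes R})=\mathrm{KL}(\mu\|\nu)+o(1)$. A Poisson slice with intensity $\Lambda=M\sum_r\alpha_r(a)u_rv_r^\top$ then has law $q_1$.

On $\Omega$, the intensity $\Lambda'$ that the model assigns to the same $a$ satisfies, entrywise and $P'$-almost surely,

$$\Lambda\le\Lambda'\le(1+3\sigma)\Lambda+tMu_1v_1^\top,\qquad t=4R\sigma\ell.$$

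The divergence $\mathrm{KL}(\mathcal{PO}(\lambda)\|\mathcal{PO}(\lambda'))$ is increasing in $\lambda'\ge\lambda$ and is at most $(\lambda'-\lambda)^2/\lambda'$. Using $\Lambda\ge M\alpha_1(a)u_1v_1^\top$ and summing over the entries, we get

$$\mathrm{KL}(\mathcal{PO}(\Lambda)\|\mathcal{PO}(\Lambda'))\le18\sigma^2M\|\alpha(a)\|_1+\frac{2t^2M}{\alpha_1(a)+t}.$$

By A3, the right side has mean $O(\ell^{-4})+O(\ell^{-2}\log(1/t))=o(1)$. The chain rule and data processing now give, uniformly on $\Omega$,

$$\mathrm{KL}(q_1\|p_\vartheta)\le D_0+\sum_rD_r(m_r)+o(1).\tag{16}$$

Restrict the integral defining $p(\mathbf X|R)$ to $\Omega$ and apply Jensen's inequality. By (15) and (16),

$$\mathbb E_QZ_I\ge\frac1I\log\pi(\Omega)-\sup_\Omega\mathrm{KL}(q_1\|p_\vartheta)\ge c_R-o(1).$$

Markov's inequality gives $Q(Z_I>x)\le e^{-Ix}$ for $x>0$, so $(Z_I-c_R)^+$ is uniformly integrable. By (14), its mean tends to zero. Together with the last display, this yields $\mathbb E_Q|Z_I-c_R|\to0$. ∎

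### C. Proof of Proposition 1

We drop the index $r$. Let $e_w$ be the exponential density with mean $w$. For a convolution $h$ of exponential densities, define

$$\rho_{h,w}(x)=\frac{(h*e_w)(x)}{h(x)}=\int_0^\infty\frac{h(x-y)}{h(x)}\,e_w(y)\,dy,\qquad x>0.$$

Since $h$ is log-concave, $\rho_{h,w}$ is nondecreasing.

Suppose that $h$ is the density of a sum of independent $Y_s\sim e_{w_s}$. The identity $(y/w)e_w(y)=(e_w*e_w)(y)$ gives

$$\rho_{h,w_s}(x)=\mathbb E\Big[\frac{Y_s}{w_s}\,\Big|\,\sum_{s'}Y_{s'}=x\Big]\le\frac x{w_s}.\tag{17}$$

Let $\tilde h$ be obtained by replacing each $w_s$ with $t_sw_s$, where $t_s>0$. Then $\tilde h/h$ is the conditional mean of $\prod_se_{t_sw_s}(Y_s)/e_{w_s}(Y_s)$ given the sum. Jensen's inequality, used as in the EM algorithm [16], gives

$$\log\frac{\tilde h}{h}\ge\sum_s\Big[\Big(1-\frac1{t_s}\Big)\rho_{h,w_s}-\log t_s\Big].\tag{18}$$

**Optimality conditions.** Let $w_0\le w_1\le\dots\le w_m$ attain $D(m+1)$. If $w_0=0$, then $D(m)=D(m+1)$ and the inequality holds. Assume that $w_0>0$, and put
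$$h=e_{w_1}*\dots*e_{w_m},\qquad H=h*e_{w_0},\qquad\rho=H/h=\rho_{h,w_0}.$$

Apply (18) to $H$, changing only $w_s$, by the factor $t=\int\rho_{H,w_s}\,d\mu$. This factor is positive, and it is finite by (17). Integrating against $\mu$ and using the optimality of $H$ gives $t-1-\log t\le0$. Hence

$$\int\rho_{H,w_s}\,d\mu=1\quad\text{for every }s.\tag{19}$$

**Deleting the smallest weight.** Comparing Laplace transforms shows that
$$e_{w_s}=\frac{w_0}{w_s}e_{w_0}+\Big(1-\frac{w_0}{w_s}\Big)e_{w_0}*e_{w_s}.$$
Convolving with $h$ and dividing by $h$, we obtain, for $s\ge1$,

$$\rho_{h,w_s}=\rho\cdot\Big[\frac{w_0}{w_s}+\Big(1-\frac{w_0}{w_s}\Big)\rho_{H,w_s}\Big].\tag{20}$$

The bracket is nondecreasing because $w_0\le w_s$, and it has $\mu$-mean one by (19). As $\rho$ is also nondecreasing, Chebyshev's association inequality yields

$$\int\rho_{h,w_s}\,d\mu\ge\bar\rho:=\int\rho\,d\mu.\tag{21}$$

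By (17) and (20), $0<\rho(x)\le x/w_0$. Thus $\bar\rho$ is finite and $\rho$ is not constant. Being analytic and nondecreasing, $\rho$ is strictly increasing. Since $\mu$ has a density, Jensen's inequality is strict: $\int\log\rho\,d\mu<\log\bar\rho$.

**Rescaling the remaining weights.** Let $\tilde h$ have weights $(1+1/m)w_s$ for $1\le s\le m$. By (18) and (21),

$$\begin{aligned}D(m)-D(m+1)&\le\int\log\rho\,d\mu-\int\log\frac{\tilde h}h\,d\mu\\&<\log\bar\rho-\frac m{m+1}\bar\rho+m\log\Big(1+\frac1m\Big).\end{aligned}$$

The last expression is largest at $\bar\rho=1+1/m$, where it equals $d_m$.

**Sharpness.** Let $\mu$ be uniform on $[1-\eta,1+\eta]$. Its best exponential fit is $e_1$. Comparing with the Erlang density $m^mx^{m-1}e^{-mx}/(m-1)!$ gives

$$\liminf_{\eta\to0}\,[D(1)-D(m)]\ge1+\log\frac{m^me^{-m}}{(m-1)!}=\sum_{k<m}d_k.$$

Each increment $D(k)-D(k+1)$ is at most $d_k$, so each must converge to $d_k$. ∎

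### D. Proof of Theorem 2

For $x>0$ we have $\frac{2x}{2+x}<\log(1+x)<\frac12\big(x+\frac x{1+x}\big)$. Taking $x=1/m$ gives

$$\frac1{2m+1}<d_m<\frac1{2m}.$$

Hence $d_m$ is decreasing, and $\frac1{2\delta}-\frac12<m_\delta\le\lceil\frac1{2\delta}\rceil$.

(a) Suppose that $m_r>m_\delta$ in (7). By Proposition 1,
$$D_r(m_r-1)-D_r(m_r)<d_{m_r-1}\le\delta.$$
Lowering $m_r$ by one then strictly improves (7). Every minimizer therefore has $m_r\le m_\delta$ for all $r$, and Corollary 1 applies.

(b) We have $d_m>\delta$ for every $m<m_\delta$. By Proposition 1, for small enough $\eta$, we also have $D_r(m)-D_r(m+1)>\delta$ for all these $m$. If $\sum_rm_r<\min\{m_\delta R_0,\bar R\}$, then some $m_r<m_\delta$. Raising it by one is feasible and strictly improves (7). Together with (a), this proves (b).

The threshold follows because $m_\delta=1$ exactly when $\delta\ge d_1$. ∎

### E. Proof of Theorem 3

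We use the following classical characterization [17, Secs. VI.1 and XIII.6]. A non-degenerate law on $(0,\infty)$ has Laplace transform $\exp(-cz^p)$, with $0<p<1$, if and only if every positive linear combination of two independent copies is distributed as a positive multiple of one copy.

Assume (b). Then $\nu_w$ is the law of $(\sum_sw_s^p)^{1/p}\xi_1$, so $D_r(m)=D_r(1)$ for all $m$. The only minimizer of (7) is $m_r\equiv1$, which proves (a).

Now assume that (b) fails. There is then $w\in(0,\infty)^2$ such that $\nu_w\ne\nu_t$ for every scalar $t>0$. Let $\mu^{(k)}$ be $\nu_w$ conditioned on $[1/k,k]$. It has a bounded density, and $f$ is bounded away from zero on its support, so it satisfies A3 with $R_0=1$. Its divergences (4) satisfy

$$D^{(k)}(2)\le-\log\nu_w([1/k,k])\to0.$$

We claim that $\liminf_kD^{(k)}(1)>0$. Otherwise, Pinsker's inequality gives scalars $t_k$ with $\nu_{t_k}\to\nu_w$ in total variation along a subsequence. Since $\nu_w$ is a probability law on $(0,\infty)$, these scalars stay bounded away from zero and infinity. A limit point $t$ then satisfies $\nu_t=\nu_w$, a contradiction.

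Fix $k$ and $\delta$ with $0<\delta<D^{(k)}(1)-D^{(k)}(2)$. Take $\mu=\mu^{(k)}$, uniform vectors $u_1$ and $v_1$, and
$$J=K=n,\qquad M=n^2,\qquad I=\lceil2n\log n/\delta\rceil,\qquad\tau=1,\qquad\bar R=2.$$
Assumptions A1–A4 hold, and Corollary 1 gives $\hat R=2$ w.h.p., although $R_0=1$. Hence (a) fails. ∎
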